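# Minimax Ranking of Hypotheses for Noisy Strings from Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown string of length $n$ from a formal language passes through a memoryless noisy channel. Given the output, we wish to rank the possible inputs so that the expected cost of finding the true one is minimal in the worst case, without any prior. This is a linear program of exponential size. We show that nearly optimal rankings can nevertheless be generated efficiently, for every fixed context-free or multiple context-free language and every fixed channel with rational probabilities.

The strongest result holds for a class of substitution channels that includes erasure channels and all positive channels with distinct rows. Here we generate a ranking with polynomial delay whose cost exceeds the optimum by $O(n^{-1/4}\log^2 n)$, for any monotone costs in $[0,1]$. Unless the language has only polynomially many strings of length $n$, one deterministic ranking does this for all costs at once. For general memoryless channels, with deletions and bounded insertions, the expected running time until the target appears is within a polynomial factor of the minimax number of guesses. The algorithms use superpolynomial memory. We also show that the growth rate of the minimax number of guesses is computable to any accuracy, although it is undecidable whether it is zero.

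**Keywords:** probabilistic inference, searching, ranking, minimax strategy, noisy channel, context-free language

## 1 Problem Statement

We consider the search for a true hypothesis, the *target*, guided by a random observation. The conditional probabilities of the observations are known, but the target is chosen by an adversary. A Searcher ranks the hypotheses and pays a cost that grows with the rank of the target. Damaschke [6] computed optimal randomized rankings in time polynomial in the size of the table of conditional probabilities. His motivating application was the reconstruction of noisy strings, and he asked for a systematic study of it for the important classes of formal languages. In that application the table is exponentially large, so his algorithm needs exponential time before it makes its first guess.

A *channel* $W$ assigns to each letter $a$ of an alphabet $\Sigma$ a rational probability distribution $W(\cdot|a)$ on finitely many strings over an alphabet $\Gamma$. The letters of the input $x$ are replaced independently, and the results are concatenated to the observation $y$. The probability of $y$ is written $W(y|x)$, and $x$ is a *candidate* for $y$ if $W(y|x)>0$.

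In a *substitution channel* every letter is replaced by exactly one letter. An output letter is *common* if every input letter can produce it. We call a substitution channel *proper* if the following hold:

- Different input letters have different output distributions.
- There is a common output letter, and every other output letter is either common or can be produced by at most one input letter.

Examples are erasure channels, channels with positive entries and distinct rows, and all substitution channels with binary input that are neither noiseless nor useless.

Our languages are the multiple context-free languages [16], defined in Section 4. They include the regular, context-free and tree-adjoining languages. The language $L$ and the channel are fixed, and all constants may depend on them. Let $L_n=L\cap\Sigma^n$ and $N=|L_n|$. We assume $n\ge2$ and $N\ge1$.

**Noisy String Recovery**
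Costs $0\le c_1\le\dots\le c_N$ are given. After seeing $n$ and $y$, Searcher ranks the strings of $L_n$, possibly at random, and pays $c_g$ if the target has rank $g$. The objective is the expected cost, maximized over all targets $x\in L_n$. Its minimum over all strategies, regardless of computation time, is denoted $\mathrm{OPT}_n(c)$.

We put $c_g=c_N$ for $g>N$. The costs $c_g=g$ count the guesses. Costs that jump from 0 to 1 after rank $g$ measure the probability that a list of $g$ hypotheses misses the target. A ranking may stop once all candidates have appeared. Running times refer to a random access machine.

**Theorem 1** *Let $L$ be a multiple context-free language and $W$ a proper channel. There is a randomized algorithm that, given $y$ and access to the costs, outputs a ranking with polynomial delay such that every target $x\in L_n$ has expected cost at most*
$$\mathrm{OPT}_n(c)+O(n^{-1/4}\log^2n)\,c_N .$$
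*Moreover, there is a polynomial $p_0$ with the following property. Whenever $N>p_0(n)$, the algorithm is deterministic and does not read the costs, and the bound remains true if the rank of the target is replaced by the number of computation steps until it is output.*

Thus, for large $L_n$ and every $g$, our algorithm finds the target within $g$ *steps* almost as reliably as the best list of $g$ *guesses* contains it, both in the worst case. For general channels we obtain the same up to polynomial factors.

**Theorem 2** *Let $L$ be a multiple context-free language, $W$ any channel, and $\epsilon>0$. There are a polynomial $p$ and a deterministic algorithm that, given $n$ and $y$, lists strings of $L_n$ as follows. For every target $x\in L_n$ and all costs $c$, the number $\tau$ of steps until $x$ is output satisfies*
$$\mathrm E\,c_{\lceil\tau/p(n)\rceil}\ \le\ \min\{\mathrm{OPT}_n(c)+\epsilon c_N,\ \ p(n)\,\mathrm{OPT}_n(c)\}.$$
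*Also, $\mathrm E\,\tau$ is at most $p(n)^2$ times the minimax expected number of guesses.*

Our lower bounds on the optimum come from priors. A *$g$-rule* $\Lambda$ selects a set $\Lambda(y)$ of at most $g$ hypotheses for each observation, where $g>0$ is real. For a prior $\pi$, let $F_\pi(g)$ be the least probability that a $g$-rule misses a target drawn from $\pi$. Randomization does not reduce this minimum. The worst case is at least the average case, so every prior on $L_n$ satisfies
$$\mathrm{OPT}_n(c)\ \ge\ c_1+\sum_{g=1}^{N-1}(c_{g+1}-c_g)F_\pi(g).\tag{1}$$
We never solve the large linear program. Instead we construct a ranking such that, for each target, some prior is essentially as hard for every Searcher as this target is for us.

Section 2 gives examples and reviews earlier work. Section 3 develops the method for products of explicit tables. Section 4 applies it to grammars and proves Theorem 2. In Section 5 we remove the overhead and obtain Theorem 1. Section 6 deals with the growth rate of the optimum, and Section 7 lists open questions.

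## 2 Illustrations and Discussion

Ranking by likelihood can be exponentially bad. Let $L=\Sigma^+$, where $\Sigma$ consists of a letter $\circ$ and the pairs $(i,j)$ with $1\le i\le4d$ and $1\le j\le d$. The letter $\circ$ produces a uniformly random $i$. The letter $(i,j)$ produces $i$ with probability $1/(2d)$, and otherwise a symbol of its own. Then the target $\circ^n$ is always the least likely of $(d+1)^n$ candidates.

A better strategy gives, on seeing $i$, weight $1/2$ to $\circ$ and weight $1/(2d)$ to each $(i,j)$, and ranks strings by the product of their weights. The rank is at most the reciprocal of this product. Its expectation is at most $2^n$ for every target.

Here one could choose the weights letter by letter. To see what happens when the language couples the positions, we use a simple consequence of an inequality of Arikan [3]. A *table* is a finite set $\mathcal X$ of hypotheses with distributions $P(\cdot|x)$ on a finite set of observations. Let $\lambda(\mathcal X)$ be the largest eigenvalue of the matrix $Z$ with entries $Z_{xx'}=\sum_y\sqrt{P(y|x)P(y|x')}$.

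**Proposition 3** *The minimax expected number of guesses for a table lies between $\lambda(\mathcal X)/(1+\ln|\mathcal X|)$ and $\lambda(\mathcal X)$.*

*Proof.* Arikan's inequality says that, under a prior $\pi$, every ranking has expected rank at least
$$\frac1{1+\ln|\mathcal X|}\sum_y\Big(\sum_x\sqrt{\pi(x)P(y|x)}\Big)^2 .$$
Take for $\sqrt\pi$ a nonnegative unit eigenvector for $\lambda(\mathcal X)$. This gives the lower bound.

The Perron vectors of the irreducible blocks of $Z$ form a positive vector $u$ with $Zu\le\lambda(\mathcal X)u$. Rank by decreasing $u_x\sqrt{P(y|x)}$. The rank of $x$ is at most $\sum_{x'}u_{x'}\sqrt{P(y|x')}\big/\big(u_x\sqrt{P(y|x)}\big)$. Its expectation is at most $(Zu)_x/u_x$. $\diamond$

Now let $\Sigma=\{0,0',1,1'\}$. Let $L$ be the regular language in which a primed letter may occur only directly after a letter with the same digit. The channel drops the primes and flips each digit with probability $q$.

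A digit string $z$ with $e(z)$ pairs of equal neighbours comes from $2^{e(z)}$ strings of $L$. Hence $\lambda(L_n)$ is the largest eigenvalue of the matrix with entries
$$2^{e(z)/2}\ \big(2\sqrt{q(1-q)}\big)^{\mathrm{dist}(z,z')}\ 2^{e(z')/2},$$
where dist is the Hamming distance. This is the transfer matrix of the two-dimensional Ising model. So the growth rate of the optimal search cost is given by Onsager's free energy [15], with a phase transition at $q(1-q)=1/36$. Even a tiny regular language thus leads to a two-dimensional problem. Theorem 2 applies to this example for every rational $q$.

Both theorems need some restriction. If all input letters have the same output distribution, the second part of Theorem 1 fails. For instance, with a constant output, a deterministic list of $N/2$ strings always misses some target, whereas a random list misses each with probability $1/2$.

Theorem 2 is unlikely to extend to intersections of two context-free languages. The valid computations of a Turing machine form such an intersection [9]. Write the final configuration in a separate alphabet, and let the channel delete everything else. The conclusion of Theorem 2 would then let us invert every injective, length-preserving, polynomial-time function in polynomial time.

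We close this section with related work. Error-correcting parsers [2] and $k$-best parsers [11] find the nearest strings or the best derivations under given weights. They do not address the choice of weights against an adversary. Search games can be solved through best-response oracles [7, 10], but these methods keep a weight or variable for every target. Universal guessing without a known prior has been studied for memoryless sources [4], for general families of sources [17], and for finite-state sources [14]. For finite-state sources the strategies attain the optimal exponential growth rate, which leaves a factor $2^{o(n)}$ in the number of guesses. Such a factor can move a failure probability from nearly 0 to nearly 1. We know of no earlier guarantee like Theorem 1 or 2, even for the class of regular languages.

Several ingredients of our proofs are classical. The layers in Section 3 iterate the expurgation of codes [8]. Balanced cutting of derivation trees goes back to [12]. Lemma 7 is an analogue of the gap between polynomial and exponential ambiguity [18, 19]. Lemma 8 uses the blowing-up method [1]. Lemma 9 perturbs the noise slightly in order to prove anti-concentration, an idea developed in general by Chatterjee [5].

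## 3 Efficient Search in Products of Tables

Fix integers $h,s\ge1$. In this section every table has at most $2^h$ hypotheses, and its nonzero probabilities are at least $2^{-h}$.

For a set $S$ of hypotheses, an observation $y$ and a *level* $e\in\{0,\dots,h\}$, define the *cell*
$$S(y,e)=\{x\in S:\ 2^{-e-1}<P(y|x)\le2^{-e}\}.$$
If $x\in S$ and $P(y|x)>0$, then $x$ lies in exactly one cell for $y$. Let $a_S(x,y)\in\{0,\dots,h\}$ be the binary logarithm of the size of this cell, rounded down. Let $\mu_{S,x}$ be the distribution of $a_S(x,Y)$ when $x$ is the target. Let $\mu_S$ be the average of these distributions over $x\in S$.

The *profile* of $x$ in $S$ is the function $a\mapsto\lfloor s\,\mu_{S,x}([0,a])\rfloor$. It is determined by the first places where it reaches $1,\dots,s$, so there are at most $(h+1)^s$ profiles. If two hypotheses have the same profile, their distribution functions differ by at most $1/s$.

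We call $x$ *typical in* $S$ if both of the following hold:

- $\mu_{S,x}(a)\le4(h+1)\mu_S(a)$ for all $a$.
- At least $|S|/(4(h+1)^s)$ members of $S$ have the profile of $x$.

**Lemma 4** *For every table one can compute, in time polynomial in $s$ and the size of the table, sets $\mathcal X=S^0\supseteq S^1\supseteq\dots\supseteq S^h$ such that every hypothesis is typical in one of them.*

*Proof.* By Markov's inequality, applied for each $a$, at most a quarter of any set $S$ violates the first condition. By the bound on the number of profiles, at most a quarter violates the second. Let $S^{i+1}$ consist of the members of $S^i$ that are not typical in $S^i$. The sizes at least halve, so $S^{h+1}$ is empty. $\diamond$

We call these sets the *layers* of the table.

In the *product* of $r$ tables, hypotheses and observations are $r$-tuples, and the components are observed independently. Fix a target $x=(x_1,\dots,x_r)$. Let $S_i$ be a layer in which $x_i$ is typical, and let $T_i\subseteq S_i$ be the set of members with the profile of $x_i$. Put $S=\prod_iS_i$ and $T=\prod_iT_i$. For $x'\in S$ and a possible observation $y$, define
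$$M(x',y)=\prod_{i=1}^r2^{a_{S_i}(x'_i,y_i)}.$$
The product of cells that contains $x'$ has between $M$ and $2^rM$ members.

Our Searcher will scan all products of cells in parallel, so the time needed for $x$ is governed by $M$. The next lemma shows that large values of $M$ are matched by hard priors. We write $X$ and $Y$ for the random target and observation, and $M=M(X,Y)$. A subscript $x'$, $S$ or $T$ means that $X$ equals $x'$, is uniform on $S$, or is uniform on $T$.

**Lemma 5** *Let $D\ge(8(h+1)^s)^r$. For every $g$-rule $\Lambda$ and every $t>0$:*

*(a)* $\Pr_x[M\ge Dg]\le D\,\Pr_S[X\notin\Lambda(Y)]$.

*(b)* $\Pr_{x'}[M\ge t]\ge\Pr_x[M\ge t]-r/s$ *for all* $x'\in T$.

*(c)* $\Pr_T[X\in\Lambda(Y)\text{ and }M\ge t]\le Dg/t$.

*Proof.* Let $X$ be uniform on $S$. Condition on $Y$ and on the $r$ levels of the cells containing the components of $X$. This determines $M$. The target now ranges over at least $M$ hypotheses, whose probabilities differ by a factor of at most $2^r$. Hence
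$$\Pr\nolimits_S[X\in\Lambda(Y)\mid Y,\text{ levels}]\le2^rg/M.\tag{2}$$

Since $D\ge2^{r+1}$, inequality (2) gives $\Pr_S[M\ge Dg]\le2\Pr_S[X\notin\Lambda(Y)]$. The exponents $a_{S_i}$ are independent under both $\Pr_x$ and $\Pr_S$. By the first condition of typicality, any event concerning them is at most $(4(h+1))^r\le D/2$ times as likely under $\Pr_x$ as under $\Pr_S$. This proves (a).

For (b), replace the components of $x$ by those of $x'$, one at a time. Each replacement changes the distribution function of one independent summand of $\log_2M$ by at most $1/s$. Hence it changes that of the sum by at most $1/s$.

By (2), the event in (c) has probability at most $2^rg/t$ under $\Pr_S$. The second condition of typicality gives $|S|/|T|\le(4(h+1)^s)^r$, and (c) follows. $\diamond$

## 4 Construction of the Ranking

A grammar has finitely many nonterminals. Each nonterminal $A$ derives tuples of nonempty strings, with a fixed number of components, and the start symbol has one component. A rule is either $A\to a$ with $a\in\Sigma$, or $A\to\varphi(B,C)$. Here $\varphi$ forms the components for $A$ by concatenating components derived from $B$ and $C$, using each of them exactly once. If all nonterminals have one component, this is Chomsky normal form. In general one obtains the multiple context-free languages [16], apart from the empty string. A derivation tree for a string of length $n$ is a binary tree with $n$ leaves.

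A *fragment* is the tuple produced by a derivation tree with any root, or by such a tree with one subtree removed. In the second case it is called a *context*, and it contains placeholders for the components of the missing subtree. The *type* of a fragment consists of the nonterminal at the root, the nonterminal at the hole if there is one, and the tuple itself with every letter replaced by a blank. There are $(\ell+1)^{O(1)}$ types with at most $\ell$ letters.

The *segments* of a fragment are its maximal runs of letters. Their number is bounded by a constant. The fragments of one type form a table, in which the observation is the tuple of channel outputs of the segments.

Fix $\ell$ with $1\le\ell\le n$. Cut a derivation tree of a string in $L_n$ into pieces, each being a single binary rule or a fragment with between 1 and $\ell$ letters. If we forget the fragments but keep their types, we obtain a *shape*. Filling in arbitrary fragments of these types yields a string of $L_n$, and each segment occupies an interval of positions determined by the shape. Thus a shape identifies a product of tables with a subset of $L_n$.

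The string $y$ is the concatenation of the segment outputs. Therefore any rule based on $y$ is also a rule for the product. Conversely, the observation in the product is one of the *cuttings* of $y$ into substrings of possible lengths, one for each segment. A shape is *coarse* if it has at most $6n/\ell$ fragments.

**Lemma 6** *The coarse shapes cover $L_n$. For every $y$ there are at most $(\ell+1)^{O(n/\ell)}$ pairs of a coarse shape and a cutting.*

*Proof.* Call a node of a derivation tree heavy if it has more than $\ell$ leaves below it. If there is no heavy node, one fragment suffices. Otherwise let $z<n/\ell$ be the number of heavy nodes without a heavy child. Then $z-1$ nodes have two heavy children. We make these $2z-1$ nodes single rules. The $2z$ subtrees below the nodes of the first kind become fragments.

The other heavy nodes form fewer than $2z$ paths, and each such node carries a side tree with at most $\ell$ leaves. Cut each path greedily into contexts with at most $\ell$ letters. Two consecutive contexts on a path have more than $\ell$ letters together. So there are at most $2n/\ell+2z$ contexts, and at most $6n/\ell$ fragments in all.

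A shape has fewer rules than fragments, and it is determined by the list of its rules and types in preorder. Each of its $O(n/\ell)$ segments has an output of length $O(\ell)$. This gives the count. $\diamond$

We will take $\ell$ to be a small fraction of $n$, so preparing the tables takes superpolynomial time. The next lemma shows that this time is affordable whenever the tables are needed.

Call a nonterminal $A$ *rich* if two different contexts of the same type, with $A$ at both the root and the hole, have a common possible observation. Call $n$ *rich* if some string in $L_n$ has a derivation containing a rich nonterminal, and *poor* otherwise.

**Lemma 7** *There are a polynomial $p_0$ and a constant $\kappa>0$ with the following properties. If $n$ is poor, every $y$ has at most $p_0(n)$ candidates in $L_n$. If $n$ is rich and sufficiently large, some prior $\pi_0$ on $L_n$ satisfies $F_{\pi_0}(g)\ge1-g2^{-\kappa n}$ for all $g$.*

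*Proof.* Let $n$ be poor, and take a derivation tree of a candidate for $y$. Let $A$ be the label of its root. Choose a node labelled $A$ with no further $A$ below it. This splits the tree into a possibly trivial context from $A$ to $A$, one rule, and at most two subtrees without $A$. Repeat this in the subtrees. The recursion depth is at most the number of nonterminals, so the number of pieces is bounded by a constant.

Record the arrangement of the pieces, the rules, and the types of the contexts. For one way of producing $y$, also record the substring of $y$ that each segment produces. There are polynomially many records. Since no nonterminal involved is rich, a record determines all its contexts, and hence the candidate.

Now let $n$ be rich because of $A$. Let $C$ and $C'$ be the two contexts in the definition. Suppose that they have $d$ letters each, and that both produce a certain observation with probability at least $\theta>0$. Among the strings whose length is congruent to $n$ modulo $d$ and which have a derivation containing $A$, take a shortest one. Its length is bounded by a constant, as there are finitely many choices of $A$ and of the residue. Insert $m=n/d-O(1)$ contexts at the node $A$ to reach length $n$. Choose each independently and uniformly from $\{C,C'\}$. This defines $\pi_0$.

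The observation of each inserted context can be generated by first tossing a coin with head probability $\theta$, independently of the choice, and giving the common observation on heads. Suppose there are $H$ heads. Given the coins, all outputs and the choices on tails, there remain $2^H$ equally likely targets. So a $g$-rule succeeds with probability at most $g\,\mathrm E\,2^{-H}=g(1-\theta/2)^m$. $\diamond$

The algorithm has integer parameters $1\le k,s\le n$ and puts $\ell=\lceil n/k\rceil$. It alternates between the steps of two processes.

*The first process* lists all candidates for $y$ in $L_n$, without repetition, by depth-first search over prefixes. Whether a prefix extends to a candidate is decided by the usual parsing recursion. An item consists of a nonterminal and, for each component, an interval of input positions and an interval of $y$. The item is true if the nonterminal derives a tuple that fits these positions, agrees with the prefix, and can produce these substrings. There are polynomially many items, and each is evaluated from items with fewer letters. Hence this process has polynomial delay.

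*The second process* generates all fragments with at most $\ell$ letters, bottom-up, and computes their tables and layers. One can take $h=O(\ell)$, and the time is $2^{O(\ell)}n^{O(1)}$. A *job* consists of a coarse shape, a cutting of $y$, and a layer and a level for each fragment. The job lists the strings in the corresponding product of cells. By Lemma 6 there are $n^{O(k)}$ jobs. The process serves them in round-robin order, one string at a time.

Fix a target $x$ and a coarse shape containing it. This shape has $r\le6k$ fragments. Define $S$, $T$ and $M$ as in Section 3. The job with the true cutting and the appropriate layers and levels contains $x$, and it has at most $2^rM$ strings. Therefore
$$\tau\le\tau_0+K_0M,\qquad\text{where }\ \tau_0=2^{O(n/k)}n^{O(1)}\ \text{ and }\ n\le K_0=n^{O(k)}.$$
Put
$$D=(8(h+1)^s)^{6k},\qquad K=2sDK_0=n^{O(ks)},\qquad \eta=7k/s,\qquad G=2^{\kappa n/5}.$$

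**Lemma 8** *Let $n$ be rich and sufficiently large, and suppose $\tau_0\le G$ and $K\le G$. For every $x\in L_n$ the following hold.*

*(i)* $\Pr_x[\tau>Kg]\le D\max_\pi F_\pi(g)$ *for all $g>0$.*

*(ii) There is a prior $\pi$ on $L_n$ such that $F_\pi(G)\ge1-\eta$, and $\Pr_x[\tau>Kg]\le F_\pi(g)+2\eta$ for all $g>0$.*

*Proof.* For $g\ge G$ we have $\tau_0\le Kg/2$. Hence
$$\tau>Kg\ \text{ implies }\ M\ge sDg\qquad(g\ge G).\tag{3}$$
For $g\ge G$, claim (i) follows from (3) and Lemma 5(a). For $g<G$ it follows from $F_{\pi_0}(g)\ge1/2$. For (ii) we distinguish two cases.

*Case 1: $\Pr_x[M\ge G^4]\le2\eta$.* Take $\pi=\pi_0$. For $g\le G^4$ we have $F_\pi(g)\ge1-1/G\ge1-\eta$. For larger $g$, (3) gives $\Pr_x[\tau>Kg]\le2\eta$.

*Case 2: $\Pr_x[M\ge G^4]>2\eta$.* Let $\pi$ be uniform on $T$. For $g\ge G$, apply (3), Lemma 5(b), and Lemma 5(c) with an optimal $g$-rule:
$$\Pr\nolimits_x[\tau>Kg]\le\Pr\nolimits_T[M\ge sDg]+\frac rs\le F_\pi(g)+\frac{r+1}s\le F_\pi(g)+\eta .$$
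It remains to show $F_\pi(G)\ge1-\eta$, which also settles all $g<G$.

Let $\Lambda$ be a $G$-rule. Call $x'\in T$ *served* if $\Pr_{x'}[x'\in\Lambda(Y)]\ge1/n$. We use a standard consequence of the bounded differences inequality [13]. If an event in a product of $n$ probability spaces has probability at least $1/n$, and $n$ is large, then a random point is within Hamming distance $n^{2/3}$ of the event with probability at least $1-1/(2n)$. We apply this to the outputs of the $n$ letters.

Changing $n^{2/3}$ of these outputs changes $y$ by $O(n^{2/3})$ edit operations. Let $\Lambda^+(y)$ be the union of the sets $\Lambda(y')$ over all $y'$ within that edit distance of $y$. There are $2^{o(n)}$ such strings, so $\Lambda^+$ is a $G^2$-rule. It selects every served target with probability at least $1-1/(2n)$.

By Lemma 5(b), every $x'\in T$ has $\Pr_{x'}[M\ge G^4]\ge\eta\ge1/n$. So for a served target, the events $X\in\Lambda^+(Y)$ and $M\ge G^4$ occur together with probability at least $1/(2n)$. By Lemma 5(c), the fraction of served targets is at most $2nDG^2/G^4\le2n/G$. Thus $\Lambda$ succeeds with probability at most $1/n+2n/G\le\eta$. $\diamond$

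*Proof of Theorem 2.* Choose a constant $k$ such that $\tau_0\le G$ for large $n$, and let $s=\lceil14k/\epsilon\rceil$. Then $D$ and $K$ are polynomially bounded. If $n$ is poor or bounded, the first process ends in polynomial time. For a suitable $p$ the cost is then $c_1\le\mathrm{OPT}_n(c)$. In all other cases Lemma 8 applies.

Multiply the bound in (ii) by $c_{g+1}-c_g$, sum over $g$, and use (1). This gives
$$\mathrm E\,c_{\lceil\tau/K\rceil}\le\mathrm{OPT}_n(c)+\epsilon c_N .$$

Next let $\delta(g)=\max_\pi F_\pi(g)$. By (1), we have $c_g\delta(g)\le\mathrm{OPT}_n(c)$ for integers $g\ge1$. Also $\delta(g)=0$ for $g\ge N$. If $Kg<\tau\le2Kg$, then $\lceil\tau/(2K)\rceil\le g$. Summing over the powers of two $g<N$ and using (i), we get
$$\mathrm E\,c_{\lceil\tau/(2K)\rceil}\le c_1+\sum_gc_gD\delta(g)\le\big(1+D(1+\log_2N)\big)\mathrm{OPT}_n(c).$$

Choose $p$ larger than this factor, than $2K$, and than the delay of the first process within the algorithm. Then $\lceil\tau/p(n)\rceil\le N$ always holds. The costs $c_g=g$ for $g\le N$ now give the bound on $\mathrm E\,\tau$. $\diamond$

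## 5 Removing the Overhead

For proper channels, a moderate change in the size of an exponentially long list hardly changes the failure probability. This is true for every prior and has nothing to do with grammars.

**Lemma 9** *Let $W$ be proper and $\gamma>0$. For every prior $\pi$ on $\Sigma^n$, every $g\ge2^{\gamma n}$ and every $K\ge n$,*
$$F_\pi(g/K)\le F_\pi(g)+O\!\left(\frac{\log K}{\sqrt n}\right),$$
*where the constant depends only on $W$ and $\gamma$.*

*Proof.* The plan is as follows. Searcher adds a little noise, which an optimal $g$-rule hardly notices. Then he undoes the noise step by step, and he uses the information so regained to shorten the list. We may assume that $n$ is large.

*Adding noise.* Let $\Gamma_0$ be the set of common letters, and let $m\le\sqrt n$ be an integer to be fixed later. Put $Y_0=Y$. For $j=1,\dots,m$, obtain $Y_j$ from $Y_{j-1}$ by replacing each letter, independently with probability $1/n$, by a uniform element of $\Gamma_0$.

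Then $Y_j$ is the output of a substitution channel $W_j$ on input $X$. It has the same zero entries as $W$, and its entries differ from those of $W$ by $O(m/n)$. The squared Hellinger distance per letter is therefore $O(m^2/n^2)$. So for every target, the laws of $Y_m$ and $Y_0$ have total variation distance $O(m/\sqrt n)$. If $\Lambda$ is an optimal $g$-rule for $\pi$, it follows that
$$\Pr[X\notin\Lambda(Y_m)]\le F_\pi(g)+O(m/\sqrt n).\tag{4}$$

*One step backwards.* Condition on $X=x$, on $Y_j=z$, and on $Y_{j+1},\dots,Y_m$. Then $Y_{j-1}$ has a product distribution $Q_x$, which depends only on $x$, $j$ and $z$. If $z_i\in\Gamma_0$, its $i$th factor gives a letter $b\ne z_i$ the probability
$$\frac{W_{j-1}(b|x_i)}{n|\Gamma_0|\,W_j(z_i|x_i)}=\frac{1+o(1)}{n|\Gamma_0|}\cdot\frac{W(b|x_i)}{W(z_i|x_i)}.$$

Write $\rho(Q,Q')=\sum_v\sqrt{Q(v)Q'(v)}$. This quantity is multiplicative over products, and $\sqrt{1-\rho}$ is a metric. Let $x$ and $x'$ be candidates for $z$ with $x_i\neq x'_i$. Since $W$ is proper, $z_i$ is common. The ratios $W(b|a)/W(z_i|a)$ for $b\ne z_i$ determine the distribution $W(\cdot|a)$, so they are not all the same for $a=x_i$ and $a=x'_i$. Hence the $i$th factors of $Q_x$ and $Q_{x'}$ have $\rho\le1-\Omega(1/n)$.

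Choose $\beta>0$ such that Hamming balls of radius $\beta n$ in $\Sigma^n$ have at most $2^{\gamma n/2}$ elements. By multiplicativity, there is a constant $\alpha>0$ such that
$$\rho(Q_x,Q_{x'})\le1-4\alpha\tag{5}$$
for all candidates $x,x'$ for $z$ at distance at least $\beta n$.

*The shorter list.* Let $w_m$ be the uniform distribution on those members of $\Lambda(Y_m)$ that are candidates for $Y_m$. For $j=m,\dots,1$, with the distributions $Q_x$ of step $j$, put
$$\bar Q=\sum_xw_j(x)Q_x,\qquad w_{j-1}(x)=w_j(x)\,\frac{Q_x(Y_{j-1})}{\bar Q(Y_{j-1})}.$$
These are well defined if $X\in\Lambda(Y_m)$. If they are undefined, we select nothing. Every string with $w_j(x)>0$ is a candidate for $Y_j$. Call such a string *central* in step $j$ if $\rho(Q_x,\bar Q)>1-\alpha$. By (5) and the triangle inequality, any two central strings have distance below $\beta n$. So each step has at most $2^{\gamma n/2}$ central strings.

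Select all strings that are central in some step, and all strings with $w_0(x)\ge e^{\alpha m}/g$. For large $n$, the number of selected strings is at most
$$m2^{\gamma n/2}+ge^{-\alpha m}\le2ge^{-\alpha m}.$$

Condition on $Y_m$ and on a target $x\in\Lambda(Y_m)$. Then $w_m(x)\ge1/g$. Given the earlier backward steps, the expectation of $\sqrt{w_j(x)/w_{j-1}(x)}$ equals $\rho(Q_x,\bar Q)$. This is at most $1-\alpha$ unless $x$ is central. By induction over the steps,
$$\mathrm E\Big[\sqrt{w_m(x)/w_0(x)}\ \mathbf 1_{\{x\text{ is never central}\}}\Big]\le e^{-\alpha m}.$$
If $x$ is not selected, the variable in brackets exceeds $e^{-\alpha m/2}$. By Markov's inequality, this has probability at most $e^{-\alpha m/2}$.

Finally take $m=\lceil\ln(2K)/\alpha\rceil$. If this exceeds $\sqrt n$, the lemma is trivial. Otherwise we have constructed a randomized $(g/K)$-rule. Since $e^{-\alpha m/2}\le n^{-1/2}$, the claim follows from (4). $\diamond$

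*Proof of Theorem 1.* Let $b$ be a common letter. All strings of $L_n$ are candidates for $b^n$. So the first process can test in polynomial time whether $N\le p_0(n)$, with $p_0$ from Lemma 7.

Suppose that $N>p_0(n)$. Then $n$ is rich, and we may assume that it is large. Run the algorithm of Section 4 with $k=\lceil\log_2n\rceil$ and $s=\lceil n^{1/4}\rceil$. Then
$$\tau_0=2^{o(n)},\qquad\log K=O(n^{1/4}\log^2n),\qquad\eta=O(n^{-1/4}\log n),$$
so Lemma 8 applies.

Discard repeated strings and place the others in a queue. Because of the first process, there is a polynomial $\Delta$ such that after $\Delta(n)j$ steps either $j$ different strings or all candidates have been produced. We can therefore release one string every $\Delta(n)$ steps until all candidates have appeared. The target is released at a time $\tau'\le n^{O(1)}\tau$, and its rank is at most $\tau'$. Let $K'$ be $K$ times this polynomial factor.

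Take the prior $\pi$ from Lemma 8(ii). For $g\ge G$, Lemma 9 with $\gamma=\kappa/5$ gives
$$\Pr\nolimits_x[\tau'>g]\le F_\pi(g/K')+2\eta\le F_\pi(g)+O(n^{-1/4}\log^2n).$$
For $g<G$ the final bound holds because $F_\pi(g)\ge1-\eta$. Multiply by $c_{g+1}-c_g$, sum over $g$, and use (1). This gives the asserted bound for $\mathrm E\,c_{\tau'}$, and hence also for the cost of the rank.

Now suppose that $N\le p_0(n)$, and scale the costs to $[0,1]$. We use the multiplicative weights method [7]. Given vectors $v_1,\dots,v_n\in[0,1]^{L_n}$ one at a time, it computes priors $\pi_t$ from $v_1,\dots,v_{t-1}$ such that, for every $x$,
$$\sum_tv_t(x)\le\sum_t\pi_t\cdot v_t+O(\sqrt{n\log N}).$$
Let $\sigma_t$ be the strategy that ranks by decreasing $\pi_t(x)W(y|x)$. To obtain $v_t(x)$, simulate one observation of $x$ and take the cost of $x$ under $\sigma_t$. Since $\sigma_t$ is optimal for the prior $\pi_t$, we have $\mathrm E[\pi_t\cdot v_t]\le\mathrm{OPT}_n(c)$. Apply $\sigma_t$ to the actual observation, for a uniformly random $t$. Then every target has expected cost at most $\mathrm{OPT}_n(c)+O(\sqrt{(\log n)/n})$. All of this takes polynomial time. $\diamond$

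## 6 Further Properties of the Optimal Cost

For an infinite language and the costs $c_g=g$, define the *search exponent*
$$\mathcal E=\limsup_n\frac1n\log_2\mathrm{OPT}_n(c),$$
taken over the lengths with $L_n\neq\emptyset$. The Ising example suggests that it has no simple general formula.

**Theorem 10** *Given a grammar of an infinite multiple context-free language and a channel, the search exponent can be computed to any prescribed accuracy. Whether it equals zero is undecidable, already for context-free grammars and deterministic substitution channels.*

*Proof.* Fix $\ell$. Define the *weight* of a shape as the sum of $\log_2\lambda(\mathcal X_i)$ over its tables. The matrix $Z$ of a product of tables is the tensor product of their matrices. So a shape of weight $w$ has $\lambda=2^w$.

Let $w_n$ be the largest weight of a shape of length $n$, coarse or not. A strategy for $L_n$ also serves every such product. Hence Proposition 3 gives $\mathrm{OPT}_n(c)\ge2^{w_n}/(1+\ln N)$. Conversely, interleave the rankings of Proposition 3 over all coarse shapes and cuttings. By Lemma 6, this gives $\mathrm{OPT}_n(c)\le(\ell+1)^{O(n/\ell)}2^{w_n}$. Thus $\mathcal E_\ell=\limsup w_n/n$ satisfies
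$$\mathcal E_\ell\le\mathcal E\le\mathcal E_\ell+O\!\left(\frac{\log(\ell+1)}\ell\right),$$
with a constant that is computable from the grammar and the channel.

It remains to compute $\mathcal E_\ell$. Let $v$ be the number of nonterminals, and regard a shape as a tree of pieces. If some path has more than $v$ pieces, there is a subtree whose longest path has exactly $v+1$ pieces. Two pieces on this path have the same root nonterminal. The part between them is a *loop*, which contains at least one letter and can be deleted or repeated. Only finitely many loops arise in this way, and they can be listed.

Every shape reduces to one of bounded size by deleting such loops. So $\mathcal E_\ell$ is at most the largest ratio of weight to number of letters among them. Repeating a best loop attains this ratio. The ratios are computable to any accuracy.

For the second claim, take an instance $(u_i,v_i)_i$ of Post's correspondence problem. Let $L$ consist of all nonempty concatenations of blocks of the forms
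$$\$\,u_{i_1}\cdots u_{i_j}\,\#\,i_j\cdots i_1\qquad\text{and}\qquad\$'\,v_{i_1}\cdots v_{i_j}\,\#\,i_j\cdots i_1\qquad(j\ge1).$$
This language is context-free. Let the channel drop the prime from the first letter of a block and copy everything else. If the instance has no solution, the channel is injective on $L$, and $\mathcal E=0$. Otherwise two different blocks have the same output. Concatenating $m$ such blocks gives $2^m$ indistinguishable targets of length $O(m)$, so $\mathcal E>0$. $\diamond$

## 7 Open Questions

**A. Questions on the present results**

For the expected number of guesses we obtain only a polynomial factor, whose degree depends on the language and the channel. Is a constant factor possible with polynomial delay?

Does the first part of Theorem 1 hold for deletion channels? By Theorem 2 and Lemma 8, the main missing step is an analogue of Lemma 9.

The tables in Theorem 1 occupy $2^{O(n/\log n)}$ memory, and the queue may be exponentially long. Can similar guarantees be reached in polynomial space?

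**B. Wider directions**

We have kept the grammar fixed. Is a polynomial overhead possible when the grammar, or just a finite automaton, is part of the input? The method of Sections 3 and 4 still applies, but Lemma 7 no longer pays for the preprocessing.

Realistic models of spelling errors depend on the neighbouring letters. For channels with finite memory, ambiguity may be confined to exponentially rare events, so a replacement for Lemma 7 would be needed there as well.

## References

[1] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34 (1976), 157-177

[2] A.V. Aho, T.G. Peterson. A minimum distance error-correcting parser for context-free languages, *SIAM J. on Computing* 1 (1972), 305-312

[3] E. Arikan. An inequality on guessing and its application to sequential decoding, *IEEE Trans. on Information Theory* 42 (1996), 99-105

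[4] E. Arikan, N. Merhav. Guessing subject to distortion, *IEEE Trans. on Information Theory* 44 (1998), 1041-1056

[5] S. Chatterjee. A general method for lower bounds on fluctuations of random variables, *Annals of Probability* 47 (2019), 2140-2171

[6] P. Damaschke. Ranking hypotheses to minimize the search cost in probabilistic inference models, *Discrete Applied Math.* 157 (2009), 1218-1228

[7] Y. Freund, R.E. Schapire. Adaptive game playing using multiplicative weights, *Games and Economic Behavior* 29 (1999), 79-103

[8] R.G. Gallager. A simple derivation of the coding theorem and some applications, *IEEE Trans. on Information Theory* 11 (1965), 3-18

[9] J. Hartmanis. Context-free languages and Turing machine computations, *Proc. of Symposia in Applied Math.* 19 (1967), 42-51

[10] L. Hellerstein, T. Lidbetter, D. Pirutinsky. Solving zero-sum games using best-response oracles with applications to search games, *Operations Research* 67 (2019), 731-743

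[11] L. Huang, D. Chiang. Better $k$-best parsing, *9th Int. Workshop on Parsing Technologies IWPT 2005*, 53-64

[12] P.M. Lewis, R.E. Stearns, J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages, *6th Symposium on Switching Circuit Theory and Logical Design 1965*, 191-202

[13] C. McDiarmid. On the method of bounded differences, *Surveys in Combinatorics 1989*, Cambridge Univ. Press, 148-188

[14] N. Merhav, A. Cohen. Universal randomized guessing with application to asynchronous decentralized brute-force attacks, *IEEE Trans. on Information Theory* 66 (2020), 114-129

[15] L. Onsager. Crystal statistics I. A two-dimensional model with an order-disorder transition, *Physical Review* 65 (1944), 117-149

[16] H. Seki, T. Matsumura, M. Fujii, T. Kasami. On multiple context-free grammars, *Theoret. Computer Science* 88 (1991), 191-229

[17] R. Sundaresan. Guessing under source uncertainty, *IEEE Trans. on Information Theory* 53 (2007), 269-287

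[18] A. Weber, H. Seidl. On the degree of ambiguity of finite automata, *Theoret. Computer Science* 88 (1991), 325-349

[19] K. Wich. Exponential ambiguity of context-free grammars, *Developments in Language Theory DLT 1999*, World Scientific 2000, 125-138
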